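# Two-Dimensional Temporal Ontology-Mediated Queries Strictly between AC⁰ and Parity

Claude

*Autonomous unpublished manuscript*

## Abstract

Answering an ontology-mediated query (OMQ) in linear temporal logic LTL is either in AC⁰ or at least as hard as counting modulo a fixed number. We ask whether this gap survives when LTL is combined with *DL-Lite*, and show that it does not. For every rational $\alpha\in(0,1)$, we construct an atomic OMQ with Horn concept and role inclusions whose non-uniform circuit complexity is as follows. At every sufficiently large constant depth, the optimal size is $2^{2^{\Theta(\log^\alpha n)}}$. At polynomial size, the optimal depth is $O(\log^\alpha n)$ and $\Omega(\log^\alpha n/\log\log n)$. Under constant-depth reductions, these OMQs are pairwise inequivalent and lie strictly between AC⁰ and PARITY. The same bounds are attained by positive instance queries under one fixed ontology of six axioms. The gap does survive for atomic concept queries if the ontology uses only the next- and previous-time operators and its role inclusions are core, with non-empty left-hand sides.

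## 1. Introduction

A central problem in ontology-based data access is to tell which OMQs can be rewritten into first-order (FO) queries. For LTL OMQs, the obstacle is well understood. Their yes-instances form regular languages (Kurucz, Ryzhikov, Savateev, & Zakharyaschev, 2023). A regular language is either definable in $\mathrm{FO}(<,\equiv)$, and so in AC⁰, or hard for some modular counting problem $\mathrm{MOD}_m$ (Barrington, Compton, Straubing, & Thérien, 1992). Thus, constant-depth circuits for an LTL OMQ either have polynomial size or need size $2^{n^{\Omega(1)}}$.

Artale, Kontchakov, Kovtunova, Ryzhikov, Wolter, and Zakharyaschev (2022) add a second dimension by combining LTL with *DL-Lite*. They rewrite atomic queries (OMAQs) by projecting them onto LTL, and lift the results to positive instance queries (OMPIQs). In particular, all of their Horn OMPIQs are in NC¹.

These results suggest that a two-dimensional Horn OMQ should have the complexity of some one-dimensional OMQ. After all, atemporal Horn *DL-Lite* is FO-rewritable, so the only recursion that a rewriting needs is along the timeline. We therefore ask: *if such an OMQ is not in AC⁰, must it be able to count modulo some number?*

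The answer is negative. Informally, a problem has *exponent* $\alpha$ if its circuit complexity on inputs of size $n$ is that of PARITY on $2^{\Theta(\log^\alpha n)}$ bits; see Definition 1.

**Theorem A.** *For every rational $\alpha\in(0,1)$, there is a $\textit{DL-Lite}^{\bigcirc}_{horn}$ ontology for which ABox consistency has exponent $\alpha$ and reduces to PARITY. The same holds for answering an OMAQ with this ontology.*

For OMPIQs, the parity ontology of Artale et al. (2022, Example 5) and one rigid role suffice. Let $\mathcal O_\oplus$ consist of
$$\bigcirc_P\Pi_v\sqcap X_e\sqsubseteq\Pi_{v\oplus e}\quad(v,e\in\{0,1\}),\qquad R\sqsubseteq\bigcirc_FR,\qquad R\sqsubseteq\bigcirc_PR .$$

**Theorem B.** *For every rational $\alpha\in(0,1)$, there is an OMPIQ $(\mathcal O_\oplus,\varkappa_\alpha)$ answering which has exponent $\alpha$ and reduces to PARITY.*

These OMQs have no FO-rewriting, whatever numerical predicates are allowed. Yet this cannot be shown by a constant-depth reduction from any regular language, and they fall into AC⁰ as soon as the number of individuals is bounded.

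Theorem A uses Horn role inclusions and Theorem B a non-atomic query. Without both features, the gap returns.

**Theorem C.** *Let $\mathcal O$ be a $\textit{DL-Lite}^{\bigcirc}_{bool/core}$ ontology whose role inclusions have non-empty left-hand sides, and $B$ a basic concept. Then either $(\mathcal O,B)$ is $\mathrm{FO}(<,\equiv)$-rewritable or some $\mathrm{MOD}_m$, $m\ge2$, reduces to answering it.*

The OMQs in Theorems A and B check linear equations about the prefix parities of a word, but only if the data supplies a *complete* set of equations. Unless the data is padded superpolynomially, these equations give the parities away. The proof has three steps:

- **(enc)** embed PARITY on $2^{\Omega(\log^\alpha n)}$ bits into a complete set of equations;
- **(dec)** recover the parities cheaply from *every* complete and correct set;
- **(ont)** express the check by OMQs, even though ABoxes may assert all auxiliary predicates.

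Section 2 fixes the definitions. Section 3 deals with **(enc)** and **(dec)**, and Sections 4 and 5 with **(ont)** and Theorem C.

### 1.1 Related Work

Gaps above AC⁰ are common. Finite-domain constraint satisfaction problems are FO-definable or L-hard (Larose & Tesson, 2009), and $\mathcal{EL}$ OMAQs are in AC⁰ or NL-hard (Lutz & Sabellek, 2017). The closest work is by Artale, Gnatenko, Ryzhikov, and Zakharyaschev (2025). They split every connected linear monadic datalog query with next- and previous-time operators into a datalog part and an LTL part, and show that its complexity is the maximum of the two. Theorem A rules out such a decomposition for Horn temporal *DL-Lite*. Lutz and Wolter (2017) refute a P/coNP dichotomy for $\mathcal{ALCF}$, assuming P ≠ NP. Our separations are unconditional.

Several ideas below come from elsewhere. That partial information about all tuples yields small circuits is known from bounded query complexity (Amir, Beigel, & Gasarch, 2003). Complete multiplication tables have been used to prove that problems on groups are not PARITY-hard (Barrington, Kadau, Lange, & McKenzie, 2001; Chattopadhyay, Torán, & Wagner, 2013). Our decoder uses the sampling argument of Clarkson (1995) and Gärtner and Welzl (2001), the derandomisation of Adleman (1978), and hashing as in Ragde (1993).

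## 2. Temporal *DL-Lite* Queries and Their Exponents

We follow Artale et al. (2022). A *role* $S$ is a role name or its inverse, and a *basic concept* is a concept name or $\exists S$. Concept and role inclusions (CIs and RIs) have the form
$$\vartheta_1\sqcap\dots\sqcap\vartheta_k\sqsubseteq\vartheta_{k+1}\sqcup\dots\sqcup\vartheta_{k+l},$$
where the $\vartheta_i$ are basic concepts or, respectively, roles, possibly prefixed by $\bigcirc_F$ (next) and $\bigcirc_P$ (previous). They hold at all instants of $\mathbb Z$, over a constant domain. Any inclusion is *bool*. It is *horn* if $l\le1$, and *core* if also $k+l\le2$. In $\textit{DL-Lite}^{\bigcirc}_{c/r}$, CIs have shape $c$ and RIs shape $r$; a single subscript applies to both.

An *ABox* is a finite set of atoms $A(a,t)$ and $P(a,b,t)$, with no restriction on the signature. An OMPIQ $(\mathcal O,\varkappa)$ has $\varkappa$ built from concept names by $\sqcap$, $\sqcup$, $\exists S.(\cdot)$ and the strict temporal operators, including $\Diamond_F$, $\Diamond_P$ and $\mathcal U$. It is an OMAQ if $\varkappa$ is basic. The ontologies we construct are Horn and have no $\exists$ on right-hand sides. So consistency and certain answers are determined by forward chaining over the ABox individuals.

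An input of size $n$ is an ABox with at most $n$ individuals and timestamps in $[0,n)$, given by bit tables, together with a candidate answer. Circuits are non-uniform and have NOT-gates and unbounded fan-in AND- and OR-gates. *Reductions* are constant-depth polynomial-size circuits with oracle gates. A *projection* replaces each input bit by a constant, a variable or a negated variable. Logarithms are binary.

**Definition 1.** A problem has *exponent* $\alpha\in(0,1)$ if

- **(size)** it has constant-depth circuits of size $2^{2^{O(\log^\alpha n)}}$;
- **(depth)** it has polynomial-size circuits of depth $O(\log^\alpha n)$;
- **(hard)** PARITY on $2^{\Omega(\log^\alpha n)}$ bits is a projection of its restriction to size $n$.

Depth-$d$ circuits for PARITY on $k$ bits need size $2^{\Omega(k^{1/d})}$ (Håstad, 1986), and constant-depth circuits for $\mathrm{MOD}_m$ need size $2^{k^{\Omega(1)}}$ (Smolensky, 1987). This gives the following.

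**Proposition 2.** *Suppose a problem $Q$ has exponent $\alpha$. Then*

1. *$Q$ needs size $2^{2^{\Omega(\log^\alpha n)}}$ at every constant depth, and depth $\Omega(\log^\alpha n/\log\log n)$ at polynomial size;*
2. *no problem of larger exponent and no regular language outside* AC⁰ *reduces to $Q$.*

*Proof.* Claim 1 follows from **(hard)** and Håstad's bound. Property **(size)** passes to every problem that reduces to $Q$. By claim 1, it fails for larger exponents. As $2^{O(\log^\alpha n)}=n^{o(1)}$, it also fails for each $\mathrm{MOD}_m$, and so for each regular language outside AC⁰. ∎

With a bounded number of individuals, the OMQs in Theorems A and B can be grounded to LTL. They then define regular languages, which are in AC⁰ by claim 2.

## 3. Dossiers

From now on, $\alpha=p/(p+q)$ with fixed integers $p\ge2$ and $q\ge1$.

The data will have to supply two kinds of equations. The first kind forms a circuit with $\ell$ levels that computes the prefix parities, which makes them easy if $\ell$ is small. The second kind forms addition tables that name all sums of about $\ell^{q/p}$ prefix parities. If $\ell$ is large, there are too few names, and the resulting collisions make the parities easy again.

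### 3.1 Words, Notes and Claims

Each letter of our alphabet $\Sigma$ consists of a *bit* and one of the following *types*:

- *base*, *plain*, $?_0$, $?_1$, $\vee$, *cell*;
- *head of sort* $(i,h)$, for $1\le i\le q$ and $1\le h\le p$, where $i$ is called the *stage*;
- *separator of rank* $h$, for $1\le h\le p$.

Let $w\in\Sigma^N$. We write $x(t)$ for the bit at position $t$ and define the prefix parities by
$$\pi(0)=0,\qquad\pi(t)=\pi(t-1)\oplus x(t).\tag{1}$$

A $\vee$-position is *true* if $\pi(t)=v$ at every $?_v$-position $t$ between the preceding $\vee$-position and it. We set $\mathrm{val}(t)=1$ if a true $\vee$-position lies between the head or cell preceding $t$ and $t$, and $\mathrm{val}(t)=0$ otherwise. Here, "between" is strict, and a missing predecessor is taken to be $0$. Let $\rho(t)=(\pi(t),\mathrm{val}(t))$.

The separators cut $w$ into *levels*. A head is *empty* if no $\vee$ lies between the preceding head or cell and it; its val is then $0$. We call $w$ *legal* if each level has an empty head of every sort.

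The *row* of a head consists of the cells after it and before the next head or separator. A cell in the row of a head of sort $(i,h)$ is *active* if the first later separator of rank $\ge h$ exists and has rank $h$. The level immediately after that separator is the *target* of the cell.

**Definition 3.** A *note* on a legal $w$ specifies a position $t$, its *key*, and the following data, which assert the equations shown.

- **(n1)** A bit $e$ and a set $V$ of at most two base positions, which must be in earlier levels than $t$ if $t$ is base. The equation is $\pi(t)=e\cdot x(t)\oplus\bigoplus_{s\in V}\pi(s)$.
- **(n2)** A set of cells meeting every row of stage 1. For each cell $c$ in it, $\mathrm{val}(c)=\pi(t)$.
- **(n3)** If $t$ is a head of stage $i<q$, a set of cells meeting every row of stage $i+1$. For each cell $c$ in it, $\mathrm{val}(c)=\mathrm{val}(t)$.
- **(n4)** If $t$ is an active cell in the row of $u$, a head $u'$ of the same sort as $u$ in the target of $t$. The equation is $\mathrm{val}(u')=\mathrm{val}(u)\oplus\mathrm{val}(t)$.

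A *claim* on $t$ asserts $\rho(t)=r$, for some $r\in\{0,1\}^2$. A *dossier* is a word with some notes and claims on it. It is *complete* if every position is the key of a note or has a claim, and *correct* if all the asserted equations hold.

Claims will account for auxiliary atoms asserted in ABoxes. By marking positions, we regard a note as a word over a finite alphabet $\Delta=\Sigma\times\Gamma$. The definitions above show that being a note is $\mathrm{FO}(<)$-definable. They also show that val and correctness of a note are $\mathrm{FO}(<)$-definable with $\pi$ as an extra predicate.

### 3.2 Encoding Parity

**Lemma 4.** *For all large $n$, there are $N\le n-2$ and $k=2^{\Omega(\log^\alpha n)}$ such that each $\xi\in\{0,1\}^k$ has a complete dossier with $N$ positions, $N+1$ notes and no claims, which is correct iff $\xi$ has even parity. The types and markings do not depend on $\xi$, and the bit of each position is $0$ or a fixed $\xi_i$.*

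*Proof.* Let $\lambda\ge2$ and $k=2^{\lambda^p-1}$. For an interval $I\subseteq[1,k]$, let $\xi_I$ be the corresponding factor of $\xi$, $\bar\xi_I$ its mirror image, and $\langle I\rangle$ its parity. All letters other than base and plain ones will have bit $0$.

For a set $T$ of non-empty intervals, define the word
$$g(T)=\prod_v\Big[\Big(\prod_{I\in T}\xi_I\ ?_{v(I)}\ \bar\xi_I\Big)\ \vee\Big].$$
Here products denote concatenation, $v$ ranges over the maps $T\to\{0,1\}$ with an odd number of ones, and $\xi_I$, $\bar\xi_I$ are written in plain letters. Note that $g(\emptyset)$ is empty.

The levels are numbered $j=0,\dots,\lambda^p-1$. Let $j_1,\dots,j_p$ be the base-$\lambda$ digits of $j$, least significant first. The separator before level $j>0$ has rank $\min\{h\mid j_h\ne0\}$. Level $j$ consists of:

- the words $\xi_I\bar\xi_I$ in base letters, for all $I$ with $|I|\le2^j$;
- for each sort $(i,h)$ and each $T$ with $|T|\le j_h\lambda^{i-1}$, the word $g(T)$ and a head of this sort, followed by $g(T')$ and a cell for each $T'$ with $|T'|\le\lambda^{i-1}$.

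The word is legal. Every position $t$ has a possibly empty interval $I_t$, independent of $\xi$, with $\pi(t)=\langle I_t\rangle$. The head or cell after $g(T)$ has val equal to $\bigoplus_{I\in T}\langle I\rangle$.

We define a correct note with key $t$.

- For **(n1)**, a base position in level $0$ has $\pi(t)=x(t)$ or $\pi(t)=0$. For a base position in level $j>0$, split $I_t$ into at most two intervals of level $j-1$. For any other $t$, use a base position of the last level with the same interval.
- For **(n2)**, take the cells for $\{I_t\}$, or for $\emptyset$ if $I_t$ is empty.
- For **(n3)**, the set $T$ of a stage-$i$ head has $|T|<\lambda^i$. So it has a cell in each row of stage $i+1$.
- For **(n4)**, let $t$ be the cell for $T'$ in the row for $T$, of sort $(i,h)$ and in level $j$. Its target $j'$ has $j'_h=j_h+1$, and so contains a head of this sort for $T\mathbin\triangle T'$.

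Finally, pick a base position $t$ with $I_t=[1,k]$, and add a copy of its note with $V=\emptyset$ and $e=0$. This note is correct iff $\xi$ has even parity.

There are at most $(k^2+1)^{\lambda^q}$ sets $T$, and $|g(T)|\le2^{\lambda^q}(\lambda^q(2k+1)+1)$. Hence $N+2\le2^{c\lambda^{p+q}}$, for a constant $c$. It remains to take $\lambda=\lfloor(c^{-1}\log n)^{1/(p+q)}\rfloor$. ∎

### 3.3 Decoding

The next lemma, our main technical result, shows that no dossier hides the parities much better.

**Lemma 5.** *There are circuits satisfying* **(size)**, *and circuits satisfying* **(depth)**, *that output $\pi$ on every complete and correct dossier with at most $n$ positions and $n$ notes.*

*Proof.* Call the equations (1) and those of the dossier *available*, regarding the $\pi(t)$ and $\mathrm{val}(t)$ as unknowns. Each has at most three unknowns. So there are $O(n^3)$ possible equations, and availability is in AC⁰.

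For **(size)**, it suffices to prove the following, for some $K=2^{O(\log^\alpha n)}$:

> (†) The value of each $\pi(t)$ follows from at most $K$ available equations.

Indeed, available equations are true. So $\pi(t)=1$ iff some set of at most $K$ equations implying $\pi(t)=1$ is available. This is a disjunction of $n^{O(K)}$ conjunctions.

For **(depth)**, note that a candidate for $\pi$ can be tested against (1) in AC⁰. We may therefore run polynomially many procedures in parallel, provided that one of them succeeds.

Let $\lambda$ be the least even integer with $\lambda\ge(\log n)^{1/(p+q)}$. Then $\lambda^p=O(\log^\alpha n)$.

*Case 1: there are no notes, or at most $\lambda^p$ levels.* Using claims and **(n1)**, evaluate the base positions level by level, and then the other positions. This takes depth $O(\lambda^p)$, and each value uses at most $2^{\lambda^p+1}$ equations.

*Case 2: there is a note, and there are more than $\lambda^p$ levels.* Then $w$ is legal. Moreover, for some $h$, there are separators $s_1<\dots<s_\lambda$ of rank $h$ with no other separator of rank $\ge h$ between them. Otherwise, by induction on $h$, a factor with separators of rank $\le h$ only would meet at most $\lambda^h$ levels. The circuit tries all choices of $h$ and $s_1$. We continue in four steps.

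*Step 1: addition.* A *term* of stage $0$ is a pair $(t,e)$ with $0\le t\le N$ and a bit $e$; its value is $\pi(t)\oplus e$. A term of stage $i\ge1$ is a pair $(u,e)$ with a head $u$ of sort $(i,h)$; its value is $\mathrm{val}(u)\oplus e$. We add a term $(t,e')$ of stage $i-1$ to a term $(u,e)$ of stage $i$ as follows, always choosing the first suitable claim, note and cell.

- If $t=0$ or $t$ has a claim, the value of $(t,e')$ is known, and we add it to $e$.
- Otherwise, **(n2)** or **(n3)** gives a cell $c$ in the row of $u$ such that $(t,e')$ has value $\mathrm{val}(c)\oplus e'$. If $c$ has a claim, we again add a known bit to $e$.
- If $c$ has no claim, its note gives a head $u'$ by **(n4)**, and the result is $(u',e\oplus e')$.

Start from $(u_0,0)$, where $u_0$ is an empty head of sort $(i,h)$ in the level immediately before $s_1$. Each addition crosses at most one of the $s_j$. So $\lambda$ additions are possible, since all the cells $c$ we meet are active.

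Thus, $\lambda$ terms of stage $i-1$ fold into one term of stage $i$. By iteration, any sequence of $\lambda^q$ positions folds into a term of stage $q$. Its value is the sum of their $\pi$-values, as witnessed by $O(\lambda^q)$ available equations.

*Step 2: dependence.* An *item of scale* $j$ is a pair $(t,t+2^j)$ in $[0,N]$ with $2^j\mid t$. Its value is $\pi(t)\oplus\pi(t+2^j)$. Put
$$\Lambda=\lambda^q/2,\qquad m=\lfloor\Lambda n^{1/\Lambda}\rfloor+1=2^{O(\log^\alpha n)}.$$
Any sequence of $\Lambda$ items folds into a term of stage $q$.

Say that an item $b$ *depends* on a set $S\not\ni b$ if there are two such sequences whose terms have the same head, in which $b$ occurs exactly once in total and all other entries are in $S$. In this case, $O(\Lambda)$ available equations express the value of $b$ as a constant plus the values of fewer than $2\Lambda$ items of $S$. We claim that, for every $S$,
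$$\text{fewer than } m \text{ items } b\in S \text{ do not depend on } S\setminus\{b\}.\tag{2}$$
Indeed, $m$ such items would have $\binom m\Lambda\ge(m/\Lambda)^\Lambda>n$ subsets of size $\Lambda$. Two of these subsets, listed in any order, would give the same head. An item in their difference would then depend on the others.

Given $b$ and $S$, dependence can be decided, and witnessing sequences found, in polynomial size and depth $O(\lambda)$. We follow the folding stage by stage and addition by addition, adding whole items in stage 1. For each term and each $c\in\{0,1\}$, we keep one sequence over $S\cup\{b\}$ with $c$ occurrences of $b$ that produces the term at this point, if there is one. There are at most $q\lambda$ updates, each in AC⁰.

*Step 3: sampling.* Fix a scale, and let $Y_0$ be the set of its items. For $i<d=\lceil\log\log n\rceil$, form $S\subseteq Y_i$ by taking each item independently with probability $\theta_i=\frac12n^{-1/2^{i+1}}$. Let $Y_{i+1}$ consist of $S$ and the items of $Y_i\setminus S$ that do not depend on $S$.

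Given $Y_i$, the event that $b$ does not depend on $S\setminus\{b\}$ is independent of whether $b\in S$. So (2) gives
$$\theta_i\sum_{b\in Y_i}\Pr[\,b\text{ does not depend on }S\setminus\{b\}\,]\le m .$$
Therefore $\mathbb E|Y_{i+1}|\le\theta_i\,\mathbb E|Y_i|+m/\theta_i$. By induction, $\mathbb E|Y_i|\le4mn^{1/2^i}$, whence $\mathbb E|Y_d|\le8m$.

Call $Y_d$ the *kernel* of the scale. With probability at least $1/2$, the kernels of all scales together have at most $\mu=16m(\log n+1)$ items. The random choices can be made in advance for all possible items, and there are only $2^{n^{O(1)}}$ inputs. Hence some fixed polynomial list of choices contains a successful one for each input under consideration. The circuit tries all of them.

*Step 4: evaluation.* By $d$ rounds of substitution, each item becomes an affine function of the kernel of its scale. One such expansion uses $(2\Lambda)^{O(d)}=2^{O((\log\log n)^2)}$ equations.

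The values of items of scale $0$ are given by (1). A kernel item of scale $j+1$ is the sum of two items of scale $j$. Each $\pi(t)$ is the sum of at most $\log n+1$ items. So $\pi(t)$ follows from $O(\mu)$ expansions and equations (1). This proves (†).

It remains to bound the depth. We compute the kernels and expansions for all scales in parallel. A round of substitution needs parities of $O(\Lambda)=O(\log n)$ bits and is in AC⁰. This part thus takes depth $O(\lambda d)$, which is $O(\lambda^p)$ as $p\ge2$.

We now have, for each $j$, an affine map from the kernel values of scale $j$ to those of scale $j+1$. All their prefix compositions can be computed in $O(\log\log n)$ rounds of matrix multiplication. An entry of a product is the parity of at most $n+1$ bits, of which at most $\mu+1$ are ones.

The indices of these ones are distinct modulo some number bounded by $z=O(\mu^2\log n)$, because $\mathrm{lcm}(1,\dots,z)=2^{\Omega(z)}$ exceeds the product of their differences. Finding such a modulus and hashing the bits by it is in AC⁰. A tree of parities of $\log n$ bits each then computes the entry in depth $O(\log^\alpha n/\log\log n)$.

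So all kernel values are found in depth $O(\log^\alpha n)$. One more product gives the values of all items, from which we obtain $\pi$ in AC⁰. ∎

## 4. OMAQs with Horn Role Inclusions

We shall write the word of a dossier on an individual $a$, and its notes on pairs $(a,b)$. There is one obstacle. If the ontology derived an atom saying "$t$ is the key of a note", an ABox could assert this atom and omit the note. We therefore make all such atoms carry the value $\rho(t)$, so that asserting one amounts to a claim.

Recall that the $\mathrm{FO}(<)$-definable languages are those accepted by counter-free deterministic automata (McNaughton & Papert, 1971). These automata are closed under products, and the words leading from one given state to another form an $\mathrm{FO}(<)$-definable language.

By a *cascade* we mean a counter-free automaton that reads letters together with the current parity, combined with the two-state automaton that computes this parity. Suppose a cascade is started just after position $s$ of $w$, in any state with parity $v$. Its parity at $t$ is then $v\oplus\pi(s)\oplus\pi(t)$. Hence:

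> (‡) Given $\pi$, the runs of a cascade from arbitrary states over factors of $w$, with any markings, are computable in AC⁰.

By Section 3.1, the following automata exist:

- a cascade over $\Delta$ whose state $y$ after reading a note tells whether it is correct, and gives the value $\rho(y)$ of $\rho$ at its key;
- a counter-free automaton over $\Delta$, with states $z$, that accepts the mirror images of notes;
- a cascade over $\Sigma$ whose state $f$ after position $t$ gives $\rho(f)=\rho(t)$.

Their initial states are $y_0$, $z_0$, $f_0$, and transitions are written as products. Outputs not determined above are chosen arbitrarily. Extend $\Sigma$ and $\Delta$ by end markers $\vdash$, $\dashv$ to $\bar\Sigma$ and $\bar\Delta$. Let $\hat\delta\in\bar\Sigma$ be $\delta\in\bar\Delta$ without its markings.

The ontology $\mathcal O_\alpha$ has role names $P_\delta$, $B_y$, $G$, $W^r_z$, $L^r$, $O^r$, where $r\in\{0,1\}^2$. All other names are concept names. Its first group of axioms checks the format. For $\delta\ne\delta'$ in $\bar\Delta$ and $\sigma\ne\sigma'$ in $\bar\Sigma$, it contains
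$$\begin{gathered}\exists P_\delta\sqsubseteq A_{\hat\delta},\qquad P_\delta\sqcap P_{\delta'}\sqsubseteq\bot,\qquad A_\sigma\sqcap A_{\sigma'}\sqsubseteq\bot,\\ \bigcirc_FA_\vdash\sqsubseteq Z,\quad\bigcirc_FZ\sqsubseteq Z,\quad Z\sqcap A_\sigma\sqsubseteq\bot,\\ \bigcirc_PA_\dashv\sqsubseteq Z',\quad\bigcirc_PZ'\sqsubseteq Z',\quad Z'\sqcap A_\sigma\sqsubseteq\bot.\end{gathered}\tag{3}$$

In the remaining groups, $\delta\in\Delta$ and $\sigma\in\Sigma$. Each pair of individuals first evaluates its note:
$$\begin{gathered}P_\vdash\sqsubseteq B_{y_0},\qquad\bigcirc_PB_y\sqcap P_\delta\sqsubseteq B_{y\delta},\qquad\bigcirc_PB_y\sqcap P_\dashv\sqsubseteq W^{\rho(y)}_{z_0},\\ \bigcirc_PB_y\sqcap P_\dashv\sqsubseteq G\quad\text{if } y \text{ reports an incorrect note}.\end{gathered}\tag{4}$$

Only then does it check that it carries a note at all:
$$\begin{gathered}\bigcirc_FW^r_z\sqcap P_\delta\sqsubseteq W^r_{z\delta},\qquad\bigcirc_FW^r_z\sqcap P_\vdash\sqsubseteq L^r\quad\text{if } z \text{ accepts},\\ \bigcirc_PL^r\sqsubseteq L^r,\qquad L^r\sqcap P_\delta\sqsubseteq O^r\quad\text{if }\delta\text{ is marked as the key}.\end{gathered}\tag{5}$$

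Each individual collects faults:
$$\begin{gathered}A_\vdash\sqsubseteq M_{f_0},\qquad\bigcirc_PM_f\sqcap A_\sigma\sqsubseteq M_{f\sigma},\\ \exists G\sqsubseteq F,\qquad\bigcirc_FF\sqsubseteq F,\qquad M_f\sqcap\exists O^r\sqsubseteq F\quad\text{if }\rho(f)\ne r.\end{gathered}\tag{6}$$

Finally, a fault causes inconsistency if the dossier is complete:
$$F\sqcap A_\vdash\sqsubseteq C,\qquad\bigcirc_PC\sqcap A_\sigma\sqcap\exists O^r\sqsubseteq C,\qquad\bigcirc_PC\sqcap A_\dashv\sqsubseteq\bot.\tag{7}$$

**Proof of Theorem A.** Take a dossier from Lemma 4. Write each note, with end markers at $0$ and $N+1$, on its own pair $(a,b)$ using the $P_\delta$. Then (3) yields no clash, and the derived $O$-atoms are exactly the $O^{\rho(t)}$ at the keys $t$. So $F$ is derived iff some note is incorrect. By (7), this happens iff the ABox is inconsistent. This proves **(hard)**.

For the upper bounds, consider an arbitrary ABox. The atoms occurring in (3) can be derived only by (3), and clashes among them are detectable in AC⁰. Suppose there are none. Then individuals and pairs have at most one letter at each instant. The letters of $(a,b)$ agree with those of $a$, and none precedes a $\vdash$ or follows a $\dashv$ of $a$.

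Call $(a,t)$ *covered* if some $O^r(a,b,t)$ is derivable. Call such an atom *direct* if it is asserted or derivable by (5) alone. Direct atoms are computable in AC⁰, as the automaton in (5) is counter-free.

Each axiom in (4) and (5) has at most one premise other than a letter, so derivations are chains. The derivation of a non-direct $O^r(a,b,t)$ thus contains a full accepting run from $z_0$ at $\dashv$ back to $\vdash$. Hence $(a,b)$ carries a note, and $t$ is its key. Conversely, any note on $(a,b)$ covers its key. It follows that being covered is in AC⁰.

We can therefore check in AC⁰ whether (7) derives $\bot$ starting from an asserted $C$-atom. Suppose not. Then the ABox is inconsistent iff some individual $a$ satisfies both of the following:

- (a) $a$ carries a word $\vdash w\dashv$, and all positions of $w$ are covered;
- (b) $F$ is derivable for $a$ at the instant of $\vdash$.

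Condition (a) is in AC⁰. If it holds, then $w$, the notes on the pairs $(a,b)$, and their direct atoms at positions of $w$, read as claims, form a complete dossier. If this dossier is incorrect, (b) holds by (4) and (6).

Apply the circuit of Lemma 5 and test its output against (1). If the test fails, the dossier is incorrect, and so (b) holds. If it succeeds, we have $\pi$. All letters of $a$ and of the pairs $(a,b)$ lie within $\vdash w\dashv$ and agree with it. So (‡) gives all their derivable $B$- and $M$-atoms in AC⁰, including those derived from asserted ones. From these we obtain the $G$-, $W$- and $O$-atoms, and decide (b), in AC⁰.

Doing this for all $a$ in parallel proves **(size)** and **(depth)**. Computing $\pi$ by oracle gates instead gives a reduction to PARITY.

Finally, let $A$ be a fresh concept name. Then $(a,t)$ is a certain answer to $(\mathcal O_\alpha,A)$ iff $A(a,t)$ is asserted or the ABox is inconsistent. So this OMAQ has the same properties. ∎

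## 5. Queries with Core Role Inclusions

### 5.1 OMPIQs with One Rigid Role

We now write the notes on the $R$-successors of an individual, using concept names $D_\delta$ for $\delta\in\bar\Delta$, and move the checks into the query.

**Lemma 6.** *Suppose a word $\vdash u\dashv$ is written on a timeline by positive concepts, one for each letter, so that exactly one holds at each position and none elsewhere. Any $\mathrm{FO}(<)$-definable property of $u$ is expressed, at the instant of $\vdash$, by a positive temporal combination of these concepts.*

*Proof.* On finite words, the property is expressible at the first position using the Booleans and strict $\mathcal U$ (Gabbay, Pnueli, Shelah, & Stavi, 1980). Push negations inwards using
$$\neg(\varphi\,\mathcal U\,\psi)\ \equiv\ \mathit{last}\sqcup\big(\neg\psi\ \mathcal U\ (\neg\psi\sqcap(\neg\varphi\sqcup\mathit{last}))\big),$$
where $\mathit{last}$ is the concept for $\dashv$. Replace each negated letter by the union of the others. To keep $\mathcal U$ inside the word, intersect its right argument with the union of all letters. ∎

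**Proof of Theorem B.** By Lemma 6, take $\varphi$ saying that a word written with the $D_\delta$ is a note. Also take $\psi$ saying that a note is incorrect, where $\delta\in\Delta$ with parity $v$ is written as $D_\delta\sqcap\Pi_v$. Let $x(\delta)$ be the bit of $\delta$, and $D_{key}$ the union of the $D_\delta$ with $\delta$ marked as the key. Put
$$\nu=D_\vdash\sqcap\Pi_0\sqcap\varphi\sqcap\Big(\big(\textstyle\bigsqcup_{\delta\in\Delta}(D_\delta\sqcap X_{x(\delta)})\big)\ \mathcal U\ D_\dashv\Big).$$

Let $\chi$ be $\Diamond_P\Diamond_F$ applied to the union of the following format violations, for $\delta,\delta'\in\bar\Delta$ and $e\in\{0,1\}$:

- $\exists R.(D_\delta\sqcap D_{\delta'})$ with $\delta\ne\delta'$, and $\exists R.D_\delta\sqcap\exists R.D_{\delta'}$ with $\hat\delta\ne\hat\delta'$;
- $\exists R.D_\delta\sqcap(\Diamond_F\exists R.D_\vdash\sqcup\Diamond_P\exists R.D_\dashv)$;
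- $\exists R.(X_0\sqcap X_1)$ and $\exists R.(D_\vdash\sqcap X_e)$.

The query is
$$\varkappa_\alpha=\chi\ \sqcup\ \Big[\exists R.(\nu\sqcap\psi)\ \sqcap\ \big(\exists R.(D_{key}\sqcap\Diamond_P\nu)\ \mathcal U\ \exists R.D_\dashv\big)\Big].$$

For **(hard)**, write the notes of Lemma 4 on distinct successors of $a$, together with their bits $X_e$ and with $\Pi_0$ at instant $0$. The derived $\Pi$-atoms give exactly $\pi$. So $(a,0)$ is a certain answer iff some note is incorrect.

For the upper bounds, consider an arbitrary ABox and a candidate $(a,t_0)$. As $R$ is rigid, $\chi$ is in AC⁰; suppose it is false. Then successors of $a$ have only asserted $\Pi$-atoms at $\vdash$, so $\nu$ can be evaluated on them in AC⁰. We reject if $\exists R.\nu$ or the $\mathcal U$-conjunct of $\varkappa_\alpha$ fails at $(a,t_0)$. Otherwise, the successors satisfying $\nu$ carry notes on one word and form a complete dossier.

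Apply Lemma 5 and test the output against (1). If the test fails, some note is incorrect. The true parities are derived on its successor, and $\psi$ is monotone, so we accept.

If the test succeeds, we have $\pi$. Consider a successor satisfying $\nu$, and count positions from $\vdash$. Then $\Pi_v$ is derivable at position $t$ of its note iff some $\Pi_{v'}$ is asserted at a position $s\in[0,t]$ with $v=v'\oplus\pi(s)\oplus\pi(t)$. No other $\Pi$-atoms matter for $\psi$, which can thus be evaluated in AC⁰. As before, this gives **(size)**, **(depth)** and a reduction to PARITY. ∎

### 5.2 The Gap for OMAQs

With core RIs and an atomic query, the atoms on a pair of individuals contribute separately, so no note can be enforced.

**Proof of Theorem C.** Let $\mathcal O$ have TBox $\mathcal T$ and RBox $\mathcal R$, closed under inverses. We may assume that $\mathcal T$ mentions $B$ and all $\exists S$, and that $\mathcal O\not\models\top\sqsubseteq B$. Define an LTL ontology $\mathcal T^*$ consisting of:

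- $\mathcal T$, with each $\exists S$ replaced by a fresh name $E_S$;
- the RIs without $\bot$, with each $S$ replaced by $E_S$;
- $E_S\sqsubseteq\bot$, for each role $S$ inconsistent with $\mathcal O$.

Given an ABox $\mathcal A$, let $w_a$ be the word listing the basic concepts asserted for $a$ at each instant, where $S(a,b,t)$ contributes $E_S$. Let $L_\bot$ be the set of words inconsistent with $\mathcal T^*$. Let $L$ be the set of words with a marked instant at which $B$ is entailed under $\mathcal T^*$. Both languages are regular.

Every timeline in a model of $\mathcal O$ satisfies $\mathcal T^*$. For the converse we use Lemma 11 of Artale et al. (2022). By that lemma, if $(\mathcal R,\mathcal A)$ is consistent, timelines for the ABox individuals extend to a model of $(\mathcal O,\mathcal A)$ provided that they:

- satisfy $\mathcal T$ and the concept assertions;
- contain $\exists S$ only for $S$ consistent with $\mathcal O$;
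- contain the domains of all roles that $\mathcal R$ derives from their ABox edges or from a witness for one of their $\exists S$.

Our RIs without $\bot$ have a single premise, so any models of $\mathcal T^*$ and the $w_a$ meet these conditions. Hence $(a,t)$ is a certain answer iff
$$(\mathcal R,\mathcal A)\text{ is inconsistent},\quad\text{or}\quad w_b\in L_\bot\text{ for some }b,\quad\text{or}\quad(w_a,t)\in L .$$

The first condition is $\mathrm{FO}(<,\equiv)$-definable, since core OMAQs are $\mathrm{FO}(<,\equiv)$-rewritable (Artale et al., 2022, Theorem 26). If $L_\bot$ and $L$ are also definable, we obtain a rewriting.

Otherwise, some $\mathrm{MOD}_m$ reduces to one of them (Barrington et al., 1992), and it remains to reduce both to the OMAQ. Write a given word on $a$, using a fresh neighbour for each occurrence of an $E_S$, and add an isolated individual $a'$ with a dummy atom at each instant. This ABox is inconsistent iff $w_a\in L_\bot$. So $(a,t)$ is a certain answer iff $(w_a,t)\in L$, and $(a',0)$ is a certain answer iff $w_a\in L_\bot$. ∎

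## 6. Conclusions

Neither LTL nor Horn *DL-Lite* has an OMQ strictly between AC⁰ and PARITY. Their combination has one for every rational exponent in $(0,1)$. Thus, projection onto LTL gives upper bounds for these logics, but reductions from regular languages cannot detect all of their OMQs outside AC⁰. Some questions remain open.

- **(collapse)** Is every $\textit{DL-Lite}^{\bigcirc}_{horn}$ OMPIQ in AC⁰ already $\mathrm{FO}(<,\equiv)$-rewritable? For LTL, this follows from the gap refuted here.
- **(spectrum)** Can an OMPIQ in this logic have an irrational exponent?
- **(uniformity)** Can the circuits in **(depth)** be made uniform, and can the factor $\log\log n$ between the depth bounds be removed?
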